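\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{{\sf H}}
\newcommand{\I}{\bm{I}}
\newcommand{\MSE}{{\sf MSE}}
\newcommand{\Rz}{R_{\sf RZF}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title{Nearly Linear-Time Beamforming for Massive MIMO\\ with Log-Concave Fading via Statistical Sketching}
\author{Claude}
\date{Autonomous unpublished manuscript}
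\maketitle

\begin{abstract}
Regularized zero-forcing (RZF) beamforming with $M$ antennas and $K$ users involves a new $K\times K$ linear system in every coherence block. Sketching the current channel yields a good preconditioner, but this preconditioner must itself be factored in every block. We prove that the factorization can be avoided at an arbitrarily small loss in rate. Suppose that the users' channels are independent and log-concave, which covers Rayleigh and Rician fading with arbitrary spatial correlation, and that the base station knows the current channel and its second moments. From the second moments alone we compute, once and in polynomial time, a sketch with at most $2K$ columns. For every fixed $\varepsilon>0$, a randomized linear precoder built on this sketch is set up, and applied to a symbol vector, in $MK\cdot\mathrm{polylog}(M,K,{\sf SNR})$ operations. It meets the power constraint with high probability. Its ergodic sum-rate is at least $(1-\varepsilon)\Rz-\varepsilon K$ nats, where $\Rz$ is that of RZF with duality-based power allocation. This holds for all dimensions and signal-to-noise ratios, with no assumption on conditioning. The precoder is applied implicitly and leaves at most $\varepsilon K$ users unserved on average. The polylogarithmic factor depends heavily on $\varepsilon$, so the result concerns asymptotic complexity and not practical speed.
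\end{abstract}

\begin{IEEEkeywords}
Regularized zero-forcing, massive MIMO, sketching, statistical preconditioning, ridge leverage scores, stable polynomials.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{base} station (BS) with a large antenna array can serve many users at once, provided that it recomputes its beamformer whenever the channel changes. With $M$ antennas and $K$ users, reading the channel takes $MK$ operations, and so does applying the matched filter. The matched filter, however, is limited by interference. Regularized zero-forcing (RZF) \cite{peel} suppresses interference, and its weighted form has the structure of optimal linear beamforming \cite{bjornson}, but its direct computation takes $\mathcal O(MK^2+K^3)$ operations. It is natural to ask whether the rate of RZF can be had at nearly the cost of the matched filter.

One line of work replaces the inverse by matrix-vector products. Examples are truncated polynomial expansion \cite{muller,benzin} and the randomized Kaczmarz method \cite{boroujerdi}. These methods are effective on well-conditioned channels. Their general iteration bounds grow polynomially with the condition number, which under spatial correlation can be as large as the signal-to-noise ratio (SNR). Long-term channel information has also been used to design cheap filters \cite{neumann} and to precondition detectors on channels with a strong static component \cite{liu}.

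A second line of work uses randomized sketching. Building on \cite{chowdhury}, Choi, Jiang, Shi, Liu and Letaief \cite{choi} precondition a Richardson iteration with $L$ sampled columns of the channel matrix and prove that the sum-rate converges linearly to that of RZF. For one right-hand side, $t$ iterations cost $\mathcal O(tMK+LK^2)$. Their guarantees need $L$ to exceed the effective dimension $d_{\sf eff}$ of the ridge regression problem, which is of order $K$ whenever a fixed fraction of the users has a signal-to-interference-plus-noise ratio (SINR) of at least one. The strongest general solvers we know of reduce the factorization cost to $d_{\sf eff}^{\omega}$ \cite{dmy}, or to $k^\omega$ when all but $k$ singular values are well conditioned on average \cite{ds}. Here $\omega$ is the exponent of matrix multiplication, which is not known to equal $2$. For worst-case linear systems this term cannot be improved unless general dense systems can be solved faster than matrix multiplication \cite{dmy}.

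Beamforming has two features that a worst-case linear system lacks: the channel statistics are known in advance, and a few users may be skipped in any one block. We show that these features suffice to remove the factorization. Assume that the users' channels are independent and log-concave, with known second moments. After polynomial-time preprocessing of these moments, our linear precoder is set up in each block, and applied to each symbol vector, in
\begin{equation}\label{eq:cost}
MK\cdot\exp(C\varepsilon^{-16})\,(\log MK\Gamma)^{C/\varepsilon}
\end{equation}
operations. Here $\Gamma$ is the largest mean received SNR and $C$ is an absolute constant. The ergodic sum-rate is at least $(1-\varepsilon)\Rz-\varepsilon K$ (Theorem~\ref{thm:main}). For fixed $\varepsilon$, $M=\mathcal O(K)$ and polynomially bounded SNR, the cost is $K^{2+o(1)}$, without fast matrix multiplication. To our knowledge, no nearly linear bound of this kind was known even for general correlated Rayleigh fading.

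The main idea is to sketch the statistics instead of the channel. We add to the RZF regularizer a small multiple of a weighted sum of the users' second moments, truncated to rank $2K$. We prove that this artificial interference costs almost no rate once a small fraction of the users is skipped. We also prove that deleting a few more users, by repeated leverage score sampling, makes the resulting system well conditioned. Neither proof assumes channel hardening or a large-system limit.

Several tools come from earlier work. Our weights resemble the deterministic-equivalent fixed point of \cite{wagner} and are computed by the reweighting loop of \cite{cohen}. The determinant bound uses the capacity method for stable polynomials \cite{gurvits,anari} and the multi-affine expansion behind \cite{mss}. The deletion step is an algorithmic form of restricted invertibility \cite{bt}, built on the sampling and norm estimation of \cite{ss}. The power allocation uses mean-square-error duality \cite{shi}.

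\subsection{Outline}
Sec.~\ref{sec:model} gives the model and the benchmark. Sec.~\ref{sec:algo} presents the beamformer and analyzes its convergence and running time. Sec.~\ref{sec:rate} proves the sum-rate guarantee, and Sec.~\ref{sec:concl} concludes. The appendices contain the standard estimates and the two longer proofs.

\subsection{Notation}
Logarithms are natural unless a base is shown, and $\log^+x=\max\{\log x,0\}$. We write $[K]=\{1,\dots,K\}$, $\preceq$ for the positive semidefinite order, and $\|\cdot\|$ for the Euclidean or operator norm. For a set $\cJ$ of users, $\bm 1_{\cJ}$ is its indicator vector. A subscript $\cJ$ selects the corresponding columns of a channel matrix, or the principal submatrix of a user-by-user matrix. The symbols $\vee$ and $\wedge$ denote the entrywise maximum and minimum. The letter $C$ denotes an absolute constant that may change from line to line. We work in exact arithmetic, with random numbers at unit cost.

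\section{System Model and Problem Statement}\label{sec:model}
\subsection{System Model}
The BS transmits $\bm x=\bm W\bm s$, where $\bm W=[\bm w_1,\dots,\bm w_K]\in\mathbb C^{M\times K}$ must satisfy $\|\bm W\|_F^2\le P$ and $\bm s\sim\mathcal{CN}(\bm 0,\I)$. User $k$ receives $y_k=\bm h_k^\HH\bm x+n_k$ with $n_k\sim\mathcal{CN}(0,\sigma^2)$. The sum-rate in a block is
\[
R(\bm W)=\sum_{k=1}^K\log(1+{\sf SINR}_k),\qquad
{\sf SINR}_k=\frac{|\bm h_k^\HH\bm w_k|^2}{\sum_{j\ne k}|\bm h_k^\HH\bm w_j|^2+\sigma^2}.
\]

\begin{assumption}\label{ass}
The vectors $\bm h_1,\dots,\bm h_K$ are independent and not identically zero. Each has a log-concave, possibly degenerate, distribution on $\mathbb C^M\cong\mathbb R^{2M}$. The BS knows the matrices $\E\,\bm h_k\bm h_k^\HH$ in advance and observes the vectors $\bm h_k$ in each block.
\end{assumption}

Every Gaussian distribution is log-concave, whatever its mean and covariance. Path losses, line-of-sight components and correlation matrices may therefore differ arbitrarily between users.

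\subsection{Regularized Zero-Forcing Beamforming}
Fix deterministic weights $\lambda_k>0$ with $\sum_k\lambda_k=K$, and put
\[
\bm g_k=\sqrt{\frac{\lambda_kP}{K\sigma^2}}\,\bm h_k,\quad
\bm G=[\bm g_1,\dots,\bm g_K],\quad
\bm\Sigma_k=\E\,\bm g_k\bm g_k^\HH,\quad
\Gamma=\max\{3,\max_k\tr\bm\Sigma_k\}.
\]
For $\bm X\succ\bm 0$ and $\bm a\in[0,\infty)^K$ define
\[
\Psi(\bm X,\bm a)=\log\det\Big(\bm X+\sum_ja_j\bm g_j\bm g_j^\HH\Big),\qquad
\gamma_k(\bm X,\bm a)=\bm g_k^\HH\Big(\bm X+\sum_{j\ne k}a_j\bm g_j\bm g_j^\HH\Big)^{-1}\bm g_k .
\]
The RZF directions are $(\I+\bm G\bm G^\HH)^{-1}\bm g_k$. By uplink-downlink duality, these directions with suitable powers of total $P$ achieve the Pareto-optimal SINRs $\gamma_k(\I,\bm 1)$ \cite{bjornson}. Our benchmark is
\[
\Rz=\sum_{k=1}^K\E\log\big(1+\gamma_k(\I,\bm 1)\big).
\]
For $\lambda_k=1$ the directions are those of \cite{choi} with regularizer $P/K$. That paper scales all beams by a common factor, whereas $\Rz$ uses the dual powers.

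We use three elementary properties.
\begin{itemize}
\item[(P1)] Changing $a_k$ from $b$ to $b'$ changes $\Psi$ by $\log\frac{1+b'\gamma_k}{1+b\gamma_k}$.
\item[(P2)] $\gamma_k$ is nonincreasing in $\bm X$ and $\bm a$. For $\bm Y\succeq\bm 0$, the difference $\log\det(\bm X+\bm Y)-\log\det\bm X$ is nonincreasing in $\bm X$.
\item[(P3)] If all $\bm A_k\succeq\bm 0$, the polynomial $\det(\bm X+\sum_kz_k\bm A_k)$ has nonnegative coefficients, by the Cauchy--Binet formula. Its logarithm is therefore convex in $(\log z_k)_k$.
\end{itemize}

\subsection{Complexity Issues in Massive MIMO}
We distinguish the \emph{offline} stage, which sees only the matrices $\bm\Sigma_k$, from the \emph{online} stage, which is repeated in each block. As with polynomial precoders, the online stage implements the linear map $\bm s\mapsto\bm W\bm s$ without listing the entries of $\bm W$. We want both its setup and each application to take nearly $MK$ operations.

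\section{Statistical Sketching for Large-Scale Beamforming}\label{sec:algo}
Let $\theta\in(0,1/4]$ be an accuracy parameter, later chosen as a small multiple of $\varepsilon$. Set
\[
\ell=\theta^{-16},\qquad \delta=e^{-7\ell},\qquad \Lambda=10\log(MK\Gamma/\theta).
\]

\subsection{The Sketching Matrix}
For $\bm v\in[0,\infty)^K$ define
\[
\bm\Phi(\bm v)=\sum_kv_k\bm\Sigma_k,\qquad
c_k(\bm v)=v_k\tr\big(\bm\Sigma_k(\I+\bm\Phi(\bm v))^{-1}\big).
\]
We call $c_k(\bm v)$ the \emph{load} of user $k$. It is the ridge leverage score of the block $v_k\bm\Sigma_k$. Note that $c_k(u\bm v)\le c_k(\bm v)$ for $0<u\le1$.

\begin{algo}[Offline stage]\label{alg:off}
Start from $\bm d=\bm 1$. While some $k$ has $c_k(\bm d)>1-\theta$, multiply that $d_k$ by $1-\theta$. Then let $\bm\Phi=\bm\Phi(\bm d)$, and let $\bm S\bm S^\HH$, with $\bm S\in\mathbb C^{M\times L}$, be the part of the eigendecomposition of $\bm\Phi$ with eigenvalues at least $1$. Output $\bm D=\diag(\bm d)$ and $\bm N=\I+\delta\bm S\bm S^\HH$.
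\end{algo}

\begin{lemma}\label{lem:sketch}
The loop stops after at most $K\theta^{-1}\log(2\Gamma)$ updates. Its output satisfies $1/(2\Gamma)\le d_k\le1$ and $c_k(\bm d)\le1-\theta$ for all $k$, and $c_k(\bm d)\ge1-2\theta$ whenever $d_k<1$. Moreover $L\le2K$ and
\begin{equation}\label{eq:N}
\tfrac\delta2(\I+\bm\Phi)\preceq\bm N\preceq\I+\delta\bm\Phi .
\end{equation}
\end{lemma}
\begin{proof}
Just after an update of $d_k$ we have $c_k>(1-\theta)^2$, and updates of other weights cannot decrease $c_k$. Hence $d_k\Gamma\ge c_k\ge1-2\theta\ge1/2$ whenever $d_k<1$, which also bounds the number of updates. Next, $L/2\le\tr\big(\bm\Phi(\I+\bm\Phi)^{-1}\big)=\sum_kc_k\le K$. Finally, \eqref{eq:N} follows from $\bm S\bm S^\HH\preceq\bm\Phi\preceq\I+\bm S\bm S^\HH$.
\end{proof}

In particular, $\bm N^{-1}$ and $\bm N^{-1/2}$ can be applied to a vector in $\mathcal O(MK)$ operations.

\subsection{Statistical Sketching Based RZF Beamforming}
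Let $C_0\ge1$ and $C_1$ be the absolute constants of Lemma~\ref{lem:norm} and Proposition~\ref{prop:del} below, and assume $4C_1\theta\le1$. The online stage uses the parameters
\begin{gather*}
m=\lceil\log_2\Lambda\rceil,\qquad \beta=2e^{1/\theta},\qquad \kappa=16\Lambda^3\beta^m,\qquad \nu=C_0\Lambda^3/\delta,\\
\rho_0=\log(2\nu\kappa^2),\qquad \chi=10\kappa\nu^2e^{\rho_0},\qquad t=\big\lceil\chi\log(64\nu^3\Gamma^3\chi^2/\theta)\big\rceil .
\end{gather*}
Put $\rho_k=\log(1/d_k)$, and call the users in $\cD=\{k:\rho_k\ge\rho_0\}$ \emph{strong}. A strong user has class $j(k)=\lceil\log_2\rho_k\rceil\in\{1,\dots,m\}$. Define, without forming them, the matrices
\[
\bm B=\bm N^{-1/2}\bm G\bm D^{1/2},\qquad
\bm\Omega=\diag\big(\beta^{j(k)}\big)_{k\in\cD},\qquad
\bm A=\bm\Omega^{1/2}\bm B_{\cD}^\HH\bm B_{\cD}\bm\Omega^{1/2}.
\]
The factors $\beta^{j(k)}$ protect the users with the largest rates from deletion.

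\begin{algo}[Online stage]\label{alg:on}\leavevmode
\begin{enumerate}
\item[(i)] Start from $\cT=\cD$. In round $i=0,\dots,m$, put $\eta=8^{-i}$, and put $b=16$ if $i<m$ and $b=16\Lambda$ if $i=m$. For $k\in\cT$ compute an estimate $\hat\mu_k\in[\mu_k^{(i)},2\mu_k^{(i)}]$ of
\[
\mu_k^{(i)}=\eta\,[(\bm A_{\cT}+\eta\I)^{-1}]_{kk}.
\]
Delete each $k$ from $\cT$ independently with probability $\pi_k=\min\{1,b\hat\mu_k\}$.
\item[(ii)] Form $\cA\subseteq[K]$ by keeping each user independently with probability $1-\theta$. With probability $4C_1\theta$ let the served set be $\cU=\cT$ (\emph{strong mode}). Otherwise let $\cU=\cA\setminus(\cD\setminus\cT)$ (\emph{regular mode}).
\item[(iii)] Let $\bm\Theta=\I+\bm G_{\cU}^\HH\bm N^{-1}\bm G_{\cU}$. For a vector $\bm r$, let $\bm E\bm r=\bm y^{(t)}$, where
\[
\bm y^{(0)}=\bm 0,\qquad \bm y^{(i+1)}=\bm y^{(i)}+\tfrac1{2\nu}\bm D_{\cU}\big(\bm r-\bm\Theta\bm y^{(i)}\big).
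\]
This Richardson iteration defines the beams $\bm V=[\bm v_k]_{k\in\cU}=\bm N^{-1}\bm G_{\cU}\bm E$.
\item[(iv)] Compute powers $\bm q$ as in Lemma~\ref{lem:power}, and transmit $\bm x=\sqrt{P/K}\,\bm V\diag(\bm q)^{1/2}\bm s_{\cU}$.
\end{enumerate}
\end{algo}

Steps (i) and (iv) use randomized estimates. We analyze the \emph{ideal run}, in which any estimate that misses its tolerance is replaced by the exact value. Sec.~\ref{sec:time} shows that the actual run agrees with it with high probability.

\subsection{Convergence Analysis}
We first bound the largest and the smallest singular values. Write
\[
\bm b_k=\sqrt{d_k}\,(\I+\bm\Phi)^{-1/2}\bm g_k,\qquad \bar{\bm B}=[\bm b_1,\dots,\bm b_K].
\]
By Lemma~\ref{lem:sketch},
\begin{equation}\label{eq:B}
\E\|\bm b_k\|^2\le1,\qquad \sum_k\E\,\bm b_k\bm b_k^\HH\preceq\I,\qquad
\bar{\bm B}^\HH\bar{\bm B}\preceq\bm B^\HH\bm B\preceq\tfrac2\delta\bar{\bm B}^\HH\bar{\bm B}.
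\end{equation}

\begin{lemma}\label{lem:norm}
For a suitable absolute constant $C_0$, we have $\|\bm B\|^2\le\nu$ with probability at least $1-e^{-\Lambda}$.
\end{lemma}
\begin{proof}
By \eqref{eq:tails} and a union bound, $\max_k\|\bm b_k\|^2\le C\Lambda^2$ except with probability $e^{-\Lambda}/2$. Apply \eqref{eq:chup} to the matrices $\bm b_k\bm b_k^\HH\mathbf 1\{\|\bm b_k\|^2\le C\Lambda^2\}$. Their sum has norm $\mathcal O(\Lambda^3)$ except with probability $e^{-\Lambda}/2$. Now use \eqref{eq:B}.
\end{proof}

One round of leverage score sampling would inflate the deletion probabilities by a logarithmic factor, which we cannot afford. The preliminary rounds of step (i) avoid this.

\begin{lemma}\label{lem:delete}
For any $\bm A\succeq\bm 0$ of order at most $K$, step (i) deletes user $k$ with probability at most $96[(\I+\bm A)^{-1}]_{kk}$. With probability at least $1-e^{-\Lambda}$, the final set satisfies $\bm A_{\cT}\succeq\I/(16\Lambda^3)$.
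\end{lemma}
\begin{proof}
Set $\mu_k^{(i)}=0$ once $k$ has been deleted. Condition on the current set $\cT$ and on the estimates in round $i$. Let $\xi_k$ indicate that $k$ is deleted in this round, and put
\[
\bm F=\bm A_{\cT}+\eta\I,\qquad
\tilde{\bm A}=\bm A_{\cT}+\eta\diag(\xi_k/\pi_k),\qquad
\bm Y=\bm F^{-1/2}\tilde{\bm A}\bm F^{-1/2},\qquad
\bm u_k=\sqrt\eta\,\bm F^{-1/2}\bm e_k .
\]
Then $\|\bm u_k\|^2=\mu_k^{(i)}$, $\sum_k\bm u_k\bm u_k^\HH\preceq\I$ and $\E\bm Y=\I$. The random summands of $\bm Y$ are $(\xi_k/\pi_k)\bm u_k\bm u_k^\HH$ with $\pi_k<1$. They are independent and have norm at most $1/b$. Hence $\E(\bm Y-\I)^2\preceq\I/b$.

Let $i<m$. On the surviving indices, $\tilde{\bm A}$ coincides with $\bm A$. The inverse of a principal submatrix of a positive definite matrix is dominated by the same submatrix of the inverse. Also $\tilde{\bm A}+\frac\eta8\I\succeq\frac78\tilde{\bm A}+\frac18\bm F$. Therefore
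\[
\mu_k^{(i+1)}\le\tfrac\eta8\big[(\tilde{\bm A}+\tfrac\eta8\I)^{-1}\big]_{kk}\le\bm u_k^\HH(7\bm Y+\I)^{-1}\bm u_k .
\]
Since $(7y+1)^{-1}\le\frac14+4(y-1)^2$ for $y\ge0$ and $b=16$, the conditional mean of $\mu_k^{(i+1)}$ is at most $\mu_k^{(i)}/2$. The total deletion probability is thus at most
\[
\Big(32\sum_{i<m}2^{-i}+32\Lambda2^{-m}\Big)\mu_k^{(0)}\le96\mu_k^{(0)}.
\]

In round $m$, split the deterministic part of $\bm Y$ into pieces of norm at most $1/b$. By \eqref{eq:chlow}, $\bm Y\succeq\I/2$ except with probability $Ke^{-2\Lambda}\le e^{-\Lambda}$. In that case $\tilde{\bm A}\succeq\frac12 8^{-m}\I\succeq\I/(16\Lambda^3)$, and we restrict this inequality to the survivors.
\end{proof}

For $k\in\cU$ let $\MSE_k=\|\bm v_k\|^2+\|\bm G_{\cU}^\HH\bm v_k-\bm e_k\|^2$. This is the mean square error of $\bm v_k$ as a filter in the dual uplink.

\begin{theorem}\label{thm:conv}
Suppose that $\|\bm B\|^2\le\nu$ and $\bm A_{\cT}\succeq\I/(16\Lambda^3)$. Then, in either mode,
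\[
\MSE_k\le\frac{1+\theta}{1+\gamma_k(\bm N,\bm 1_{\cU})}\qquad(k\in\cU).
\]
In the strong mode we also have $\MSE_k\le(1+\theta)e^{-\rho_k/2}$.
\end{theorem}
\begin{proof}
The hypothesis gives $\bm B_{\cT}^\HH\bm B_{\cT}\succeq\I/\kappa$. Let $\bm Z=\bm D_{\cU}^{1/2}\bm\Theta\bm D_{\cU}^{1/2}=\bm D_{\cU}+\bm B_{\cU}^\HH\bm B_{\cU}$. Split a vector as $\bm y=\bm y_1+\bm y_2$, with $\bm y_1$ supported on $\cU\cap\cT$ and $\bm y_2$ on $\cU\setminus\cD$. Then
\[
\|\bm y_2\|^2\le e^{\rho_0}\bm y^\HH\bm Z\bm y,\qquad
\|\bm y_1\|^2\le\kappa\|\bm B_{\cU}\bm y_1\|^2\le2\kappa\|\bm B_{\cU}\bm y\|^2+2\kappa\nu\|\bm y_2\|^2 .
\]
Thus $\|\bm y\|^2\le5\kappa\nu e^{\rho_0}\bm y^\HH\bm Z\bm y$. As $\|\bm Z\|\le2\nu$, the spectrum of $\bm Z/(2\nu)$ lies in $[1/\chi,1]$. Unrolling the iteration gives
\[
\bm E=\bm D_{\cU}^{1/2}\bm Z^{-1}\big(\I-(\I-\bm Z/(2\nu))^t\big)\bm D_{\cU}^{1/2},
\qquad\text{so}\qquad \|\bm E-\bm\Theta^{-1}\|\le\chi e^{-t/\chi}.
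\]

The quadratic function $\bm v\mapsto\bm v^\HH\bm N\bm v+\|\bm G_{\cU}^\HH\bm v-\bm e_k\|^2$ is minimized at $\bm N^{-1}\bm G_{\cU}\bm\Theta^{-1}\bm e_k$, with value $[\bm\Theta^{-1}]_{kk}=1/(1+\gamma_k(\bm N,\bm 1_{\cU}))$. At $\bm v_k$ it exceeds this value by $\bm z^\HH(\bm\Theta^2-\bm\Theta)\bm z$, where $\bm z=(\bm E-\bm\Theta^{-1})\bm e_k$. We have $\bm N\succeq\I$, $\|\bm\Theta\|\le4\nu\Gamma$ and $[\bm\Theta^{-1}]_{kk}\ge1/\|\bm\Theta\|$. The choice of $t$ therefore gives $\MSE_k\le(1+\theta)[\bm\Theta^{-1}]_{kk}$.

In the strong mode $\bm Z\succeq\I/\kappa$. Hence $[\bm\Theta^{-1}]_{kk}\le\kappa d_k\le e^{-\rho_k/2}$, because $\rho_k\ge2\log\kappa$.
\end{proof}

\subsection{Power Allocation}
Exact duality would require solving another linear system. A number of fixed-point steps that depends only on $\theta$ is enough for the sum-rate. Let $\phi_{kj}=|[\bm G_{\cU}^\HH\bm V-\I]_{kj}|^2$ and $n=\lceil\theta^{-2}\rceil$, and consider
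\begin{equation}\label{eq:q}
\bm q^{(0)}=\bm 0,\qquad
\MSE_k\,q_k^{(i+1)}=\lambda_k+\theta+\sum_{j\in\cU}\phi_{kj}q_j^{(i)}\qquad(k\in\cU).
\end{equation}

\begin{lemma}\label{lem:power}
Draw $i$ uniformly from $\{1,\dots,n\}$. Run $i$ steps of \eqref{eq:q}, estimating each $\MSE_k$ and each sum over $j$ within a factor $e^{\pm\theta/(2n)}$. Let $\bm q$ be the result multiplied by $e^{-2\theta}$. Then the precoder of step (iv) satisfies $\|\bm W\|_F^2\le P$ and
\[
R(\bm W)\ge-\sum_{k\in\cU}\log\MSE_k-\Xi,
\]
where $\Xi\ge0$ has mean at most $C\theta K$ over the choice of $i$.
\end{lemma}
\begin{proof}
Consider first the exact iterates, which are nondecreasing in $i$. Sum \eqref{eq:q} over $k$ and use $\sum_k\phi_{kj}=\MSE_j-\|\bm v_j\|^2$. This gives
\[
\sum_k\MSE_k\big(q_k^{(i+1)}-q_k^{(i)}\big)+\sum_kq_k^{(i)}\|\bm v_k\|^2\le(1+\theta)K .
\]
So $\bm q^{(i)}$ uses power at most $(1+\theta)P$, and $\sum_k\MSE_kq_k^{(i)}\le2iK$.

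With powers $\bm q^{(i)}$, the scaled observation $\sqrt{\lambda_k}\,y_k/\sigma$ equals $\sum_j(q_j^{(i)})^{1/2}\bm g_k^\HH\bm v_js_j$ plus noise of variance $\lambda_k$. Dividing it by $(q_k^{(i)})^{1/2}$ estimates $s_k$ with mean square error at most $\MSE_kq_k^{(i+1)}/q_k^{(i)}$. No linear estimate has error below $1/(1+{\sf SINR}_k)$. The sum-rate loss is therefore at most $\sum_k\log(q_k^{(i+1)}/q_k^{(i)})$. Its average over $i$ telescopes to
\[
\frac1n\sum_{k\in\cU}\log\frac{\MSE_kq_k^{(n+1)}}{\lambda_k+\theta}\le\frac Kn\log\Big(1+\frac{2(n+1)}\theta\Big)\le C\theta K,
\]
where we used concavity of the logarithm.

All terms of \eqref{eq:q} are nonnegative, so the computed iterate is within a factor $e^{\pm\theta}$ of the exact one. Hence $e^{-3\theta}\bm q^{(i)}\le\bm q\le e^{-\theta}\bm q^{(i)}$. This restores the power constraint and costs at most $3\theta K$ more nats.
\end{proof}

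\subsection{Time Complexity}\label{sec:time}
Let $\cF$ be the event that some estimate misses its tolerance or that a hypothesis of Theorem~\ref{thm:conv} fails.

\begin{proposition}\label{prop:time}
The setup of Algorithm~\ref{alg:on}, and each product $\bm W\bm s$, can be carried out in $MK\cdot\exp(C\theta^{-16})\Lambda^{C/\theta}$ operations. Conditionally on either mode, $\PP(\cF)\le3e^{-\Lambda}$.
\end{proposition}
\begin{proof}
Let $\bm F$ be any matrix and $\zeta\in(0,1)$. Average $|[\bm F\bm z]_k|^2$ over $C\Lambda\zeta^{-2}$ fresh standard complex Gaussian vectors $\bm z$. By the chi-square tail bound, this gives the squared norm of row $k$ within a factor $e^{\pm\zeta}$, except with probability $e^{-2\Lambda}$. Every quantity we need is such a row norm.

The values $\MSE_k$ are the squared row norms of $[\bm V^\HH,\ \bm V^\HH\bm G_{\cU}-\I]$. The sums in \eqref{eq:q} are those of $(\bm G_{\cU}^\HH\bm V-\I)\diag(\bm q^{(i)})^{1/2}$. Since $\bm E$ is Hermitian, both matrices can be applied in $\mathcal O(tMK)$ operations.

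For step (i), suppose that $\|\bm B\|^2\le\nu$, so that $\|\bm A\|\le\nu\kappa$. Then $\mathcal O(\nu\kappa\Lambda^3)$ Richardson steps apply a polynomial $\bm P$ in $\bm A_{\cT}$ with
\[
0.99(\bm A_{\cT}+\eta\I)^{-1}\preceq\bm P(\bm A_{\cT}+\eta\I)\bm P\preceq(\bm A_{\cT}+\eta\I)^{-1}.
\]
The squared row norms of $\sqrt\eta\,\bm P[\bm\Omega_{\cT}^{1/2}\bm B_{\cT}^\HH,\ \sqrt\eta\,\I]$ thus lie in $[0.99\mu_k^{(i)},\mu_k^{(i)}]$. Estimating them with $\zeta=0.1$ and multiplying by $1.5$ gives valid values $\hat\mu_k$.

There are at most $K(m+n+2)\le e^\Lambda$ estimates in all. With Lemmas~\ref{lem:norm} and~\ref{lem:delete}, this gives $\PP(\cF)\le3e^{-\Lambda}$. The total work is $MK$ times a fixed polynomial in $\chi$, $\Lambda$ and $1/\theta$, and $\chi\le\delta^{-3}\Lambda^{C/\theta}$.
\end{proof}

\section{The System Sum-Rate Analysis}\label{sec:rate}
Two losses remain to be bounded: the rates of the deleted users, and the effect of replacing the regularizer $\I$ by $\bm N$. Both bounds use the following comparison between a random determinant and its second-moment counterpart. Its error depends only on the number of random vectors involved.

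\begin{lemma}\label{lem:det}
Let $\bm X\succ\bm 0$, $\cJ\subseteq[K]$ and $v_k>0$ for $k\in\cJ$ be deterministic. Put $\bm X'=\bm X+\sum_{k\in\cJ}v_k\bm\Sigma_k$, and suppose that $c_k:=v_k\tr(\bm\Sigma_k\bm X'^{-1})\le1$ for all $k\in\cJ$. Then, for all deterministic $z_k>0$,
\[
\E\log\det\Big(\bm X+\sum_{k\in\cJ}z_kv_k\bm g_k\bm g_k^\HH\Big)\ge\log\det\bm X'+\sum_{k\in\cJ}c_k\log z_k-C|\cJ| .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:det}.
\end{proof}

Write $\rho(\cJ)=\sum_{k\in\cJ}\rho_k$. The deleted users are few, even when weighted by $\rho_k$.

\begin{proposition}\label{prop:del}
There is an absolute constant $C_1$ such that
\[
\E|\cD\setminus\cT|\le C_1\theta K,\qquad 2\,\E\rho(\cD\setminus\cT)\le C_1\theta\,\rho(\cD).
\]
\end{proposition}
\begin{proof}
Fix $j\ge1$, and let $\cJ=\{k\in\cD:j(k)\ge j\}$. Consider the convex function $\varphi(x)=\log\det(\I+e^x\bar{\bm B}_{\cJ}\bar{\bm B}_{\cJ}^\HH)$. Apply Lemma~\ref{lem:det} with $v_k=d_k$, $z_k=e^{1/\theta}$ and $\bm X=\I+\sum_{k\notin\cJ}d_k\bm\Sigma_k\preceq\I+\bm\Phi$. Strong users have load at least $1-2\theta$, so
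\[
\E\varphi(1/\theta)\ge(1-2\theta)|\cJ|/\theta-C|\cJ| .
\]
Also $\E\varphi(0)\le|\cJ|$ by \eqref{eq:B}. Convexity gives $\E\varphi'(1/\theta)\ge(1-C\theta)|\cJ|$.

Let $\bm Z$ and $\bm Z'$ be the sums of $\beta^{j(k)}\bm b_k\bm b_k^\HH$ over $\cJ$ and over $\cD\setminus\cJ$, respectively. By \eqref{eq:B} and the Woodbury identity,
\[
\sum_{k\in\cJ}[(\I+\bm A)^{-1}]_{kk}\le|\cJ|-\tr\big(\bm Z(\I+\bm Z'+\bm Z)^{-1}\big).
\]
The trace is convex and nonincreasing in $\bm Z'$. The matrix $\bm Z'$ is independent of $\bm Z$ and has mean at most $\beta^{j-1}\I$. By Jensen's inequality, the mean of the trace is at least
\[
\E\tr\big(\bm Z(2\beta^{j-1}\I+\bm Z)^{-1}\big)\ge\E\varphi'(1/\theta),
\]
where we used $\bm Z\succeq\beta^j\bar{\bm B}_{\cJ}\bar{\bm B}_{\cJ}^\HH$ and $\beta/2=e^{1/\theta}$. Lemma~\ref{lem:delete} now yields $\E|\cJ\setminus\cT|\le C\theta|\cJ|$.

The case $j=1$ is the first claim. For the second, multiply by $2^j$, sum over $j$, and use $\rho_k\le\sum_{j=1}^{j(k)}2^j\le4\rho_k$.
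\end{proof}

The central estimate is the following. It says that skipping a $\theta$ fraction of the interferers compensates for the artificial interference $\delta\bm\Phi$. The value $\delta$ depends on $\theta$ only, and not on the dimensions, the covariances or the SNR.

\begin{theorem}\label{thm:key}
Under Assumption~\ref{ass}, with $\cA$ as in step (ii),
\[
\sum_{k=1}^K\E\log\big(1+\gamma_k(\I+\delta\bm\Phi,\bm 1_{\cA})\big)\ge\Rz-C\theta K .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, with arbitrary $M$, $K$, $P$, $\sigma^2$ and weights $\lambda_k$. Let $\varepsilon\in(0,1)$, and let $\theta$ be a sufficiently small absolute multiple of $\varepsilon$. Then the following hold.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:off} uses only the second moments. It takes one eigendecomposition and $\mathrm{poly}(M,K,1/\varepsilon,\log\Gamma)$ further operations, and its sketch has at most $2K$ columns.
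\item[(ii)] The setup of Algorithm~\ref{alg:on}, and each product $\bm W\bm s$, take at most the number of operations in \eqref{eq:cost}.
\item[(iii)] The constraint $\|\bm W\|_F^2\le P$ holds with probability at least $1-(MK)^{-10}$. The mean number of unserved users is at most $\varepsilon K$. If the sum-rate is counted as zero when the power constraint fails, then
\[
\E R(\bm W)\ge(1-\varepsilon)\Rz-\varepsilon K .
\]
\end{enumerate}
Probabilities and means are over the channel and the randomness of the algorithm.
\end{theorem}
\begin{proof}
Parts (i) and (ii) follow from Lemma~\ref{lem:sketch} and Proposition~\ref{prop:time}. The power constraint holds outside $\cF$, and $3e^{-\Lambda}\le(MK)^{-10}$. By step (ii) and Proposition~\ref{prop:del}, the mean number of unserved users is at most $C\theta K$.

Put $r_k=\log(1+\gamma_k(\bm N,\bm 1_{\cA}))$. The event $k\in\cA$ is independent of $r_k$, so \eqref{eq:N} and Theorem~\ref{thm:key} give
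\[
\E\sum_{k\in\cA}r_k\ge(1-\theta)\Rz-C\theta K .
\]
Since $r_k\le\log(1+\|\bm g_k\|^2)$, we have $\E r_k^2\le C\Lambda^2$. By the Cauchy--Schwarz inequality, the event $\cF$ contributes at most $CK\Lambda e^{-\Lambda/2}\le C\theta K$ to this mean.

Consider the regular mode outside $\cF$. A strong user has $r_k\le\log(1+\nu/d_k)\le2\rho_k$. As $\cU\subseteq\cA$, Theorem~\ref{thm:conv} and Lemma~\ref{lem:power} give
\[
R(\bm W)\ge\sum_{k\in\cA}r_k-2\rho(\cD\setminus\cT)-\theta K-\Xi .
\]
By Proposition~\ref{prop:del}, the mean sum-rate in this mode is at least $(1-\theta)\Rz-C_1\theta\rho(\cD)-C\theta K$.

In the strong mode outside $\cF$, the same two results give $R(\bm W)\ge\rho(\cT)/2-\theta K-\Xi$. We have $\PP(\cF)\le1/4$ and $\E\rho(\cD\setminus\cT)\le\rho(\cD)/8$. The mean sum-rate in this mode is therefore at least $\rho(\cD)/4-C\theta K$.

The strong mode has probability $4C_1\theta$, so its contribution pays for the term $C_1\theta\rho(\cD)$. Altogether
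\[
\E R(\bm W)\ge(1-4C_1\theta)(1-\theta)\Rz-C\theta K,
\]
which proves (iii).
\end{proof}

\begin{remark}
If $\Rz\ge rK$ for a fixed $r>0$, applying the theorem with $\varepsilon r/(1+r)$ in place of $\varepsilon$ gives the purely multiplicative guarantee $\E R(\bm W)\ge(1-\varepsilon)\Rz$.
\end{remark}

\begin{remark}
Crude statistics suffice. The proofs use only independence, the inequality $\E\,\bm g_k\bm g_k^\HH\preceq\bm\Sigma_k$, and the tail bounds \eqref{eq:tails}. They remain valid, with other absolute constants, for any fixed matrices with $\E\,\bm g_k\bm g_k^\HH\preceq\bm\Sigma_k\preceq4\,\E\,\bm g_k\bm g_k^\HH$.
\end{remark}

\section{Conclusion}\label{sec:concl}
For independent log-concave channels with known second moments, a single sketch of the statistics replaces the factorization that RZF performs in each coherence block. For fixed $\varepsilon$, the resulting precoder loses at most $\varepsilon(\Rz+K)$ nats of ergodic sum-rate, and its online cost exceeds that of the matched filter by a factor polylogarithmic in the dimensions and the SNR. We have not optimized the dependence on $\varepsilon$. It is far too large for direct implementation, and we report no simulations. The best possible dependence on $\varepsilon$ remains open, as does a guarantee for each individual user.

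\appendices
\section{Minor Results}\label{app:minor}
We quote two standard results.

\emph{Matrix Chernoff bounds \cite{tropp}.} Let $\bm Y$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $r$. Then
\begin{align}
\PP\big(\lambda_{\min}(\bm Y)\le\tfrac12\big)&\le ne^{-1/(8r)} &&\text{if }\E\bm Y=\I,\label{eq:chlow}\\
\PP(\|\bm Y\|\ge u)&\le n2^{-u/r} &&\text{if }\E\bm Y\preceq\I\text{ and }u\ge6.\label{eq:chup}
\end{align}

\emph{Log-concave quadratic forms.} Let $\bm Q\succeq\bm 0$ be deterministic with $s=\tr(\bm Q\bm\Sigma_k)>0$, and let $Y=\bm g_k^\HH\bm Q\bm g_k/s$. The Carbery--Wright inequality \cite{cw} and Borell's lemma \cite{borell} give
\begin{equation}\label{eq:tails}
\PP(Y\le u)\le C\sqrt u,\qquad \PP(Y\ge u)\le2e^{-\sqrt u/C}\qquad(u>0).
\end{equation}
If $s=0$, the quadratic form vanishes almost surely.

\begin{lemma}\label{lem:quad}
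With this notation, let $Z=\log(1+sY)$. Then
\begin{enumerate}
\item[(a)] $\E\log(\alpha+sY)\ge\log(\alpha+s)-C$ for all $\alpha>0$;
\item[(b)] $\E e^{\tau(\E Z-Z)}\le e^{C\tau^2}$ for $0\le\tau\le1/8$;
\item[(c)] $\log(1+s)\le C\,\E Z$;
\item[(d)] $\E(1+sY)^{-1}\le Cs^{-1/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:tails}, $\E e^{|\log Y|/4}\le C$ and $\E\min\{1,Y\}\ge1/C$. Parts (a) and (b) follow from $|\log(\alpha+sY)-\log(\alpha+s)|\le|\log Y|$ and $e^x\le1+x+x^2e^{|x|}$. Part (c) follows from $Z\ge\min\{1,Y\}\log(1+s)$. Part (d) follows from $(1+x)^{-1}\le x^{-1/4}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:det}}\label{app:det}
Call a polynomial in $(z_k)_{k\in\cJ}$ \emph{admissible} if its coefficients are nonnegative, its constant term is positive, and it has no zero with all variables in the open upper half-plane. By Hurwitz's theorem, fixing some variables at nonnegative real values preserves admissibility. Define
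\[
\capa(f)=\inf_{\bm z>\bm 0}\frac{f(\bm z)}{\prod_kz_k^{c_k}},\qquad
f_0(\bm z)=\det\Big(\bm X+\sum_{k\in\cJ}z_kv_k\bm\Sigma_k\Big).
\]
The polynomial $f_0$ is admissible. Indeed, suppose that all $z_k$ lie in the upper half-plane and that the matrix has a null vector $\bm u$. The imaginary part of its quadratic form at $\bm u$ shows that $\bm\Sigma_k\bm u=\bm 0$ for all $k\in\cJ$. Then $\bm X\bm u=\bm 0$, so $\bm u=\bm 0$. By (P3), the function $\log f_0-\sum_kc_k\log z_k$ is convex in $(\log z_k)_k$. It is stationary at $\bm z=\bm 1$, so $\capa(f_0)=\det\bm X'$.

Let $\mathsf M_kf$ be obtained from $f$ by discarding all terms of degree at least two in $z_k$. We claim that if $f$ is admissible, then so is $\mathsf M_kf$, and $\capa(\mathsf M_kf)\ge\capa(f)/e$.

Fix the other variables in the upper half-plane and view $f$ as a polynomial in $z=z_k$. Then $f(0)\ne0$, and all roots lie in the closed lower half-plane. Hence $\operatorname{Im}(f'(0)/f(0))\le0$. For $\operatorname{Im}z>0$ it follows that
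\[
\mathsf M_kf(z)=zf(0)\big(1/z+f'(0)/f(0)\big)\ne0 .
\]
This proves admissibility. Next fix the other variables at positive values. Then $f$ has only negative real roots, so $f(z)\le f(0)e^{\alpha z}$ for $z\ge0$, where $\alpha=f'(0)/f(0)$. If $\alpha=0$, then $\mathsf M_kf=f$ at these values. Otherwise the inequality $1+y\ge y^{c_k}$ gives, for all $z>0$,
\[
\frac{\mathsf M_kf(z)}{z^{c_k}}=\frac{f(0)(1+\alpha z)}{z^{c_k}}\ge f(0)\alpha^{c_k}\ge\frac1e\cdot\frac{f(1/\alpha)}{(1/\alpha)^{c_k}} .
\]
This proves the claim.

Apply all the operators $\mathsf M_k$ to $f_0$. The resulting multi-affine part $f_1$ satisfies
\begin{equation}\label{eq:f1}
f_1(\bm z)\ge e^{-|\cJ|}\det\bm X'\prod_kz_k^{c_k}.
\end{equation}
For fixed $\bm z$, let $F((\bm A_k)_{k\in\cJ})$ be the value of the multi-affine part of $\det(\bm X+\sum_kz_kv_k\bm A_k)$. It is affine in each $\bm A_k$. When the other arguments are positive semidefinite, (P3) shows that it has the form $\alpha+\tr(\bm Q\bm A_k)$ with $\alpha>0$ and $\bm Q\succeq\bm 0$. At $\bm A_k=\bm\Sigma_k$ it equals $f_1(\bm z)$. At $\bm A_k=\bm g_k\bm g_k^\HH$ it equals the full determinant, because these matrices have rank at most one.

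Replace $\bm\Sigma_k$ by $\bm g_k\bm g_k^\HH$ one index at a time. By independence and Lemma~\ref{lem:quad}(a), each replacement lowers $\E\log F$ by at most $C$. Together with \eqref{eq:f1}, this proves the lemma.\hfill$\square$

\section{Proof of Theorem~\ref{thm:key}}\label{app:key}
Lemma~\ref{lem:det} loses a constant per user, which is too much here. We therefore introduce an auxiliary power vector, for which concentration gives a much smaller error. Lemma~\ref{lem:det} is used to show that $\bm d$ greatly exceeds this vector on only a small set of users, and is then applied again to that set alone.

Let $\bar\Psi(\bm X,\bm a)=\E\Psi(\bm X,\bm a)$, and let $\bm p$ minimize
\begin{equation}\label{eq:p}
\bar\Psi(\I,\bm p)-(1-\theta/2)\sum_k\log p_k\qquad\text{over }\bm p\in(0,1]^K .
\end{equation}
A minimizer exists because $\bar\Psi(\I,\cdot)\ge0$. It is used only in this proof. Write
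\[
\bm Q_k=\Big(\I+\sum_{j\ne k}p_j\bm g_j\bm g_j^\HH\Big)^{-1},\qquad \hat\gamma_k=\gamma_k(\I,\bm p)=\bm g_k^\HH\bm Q_k\bm g_k .
\]
Decreasing $p_k$ is always feasible, so
\begin{equation}\label{eq:kkt}
\frac{\partial\bar\Psi(\I,\bm p)}{\partial\log p_k}=\E\frac{p_k\hat\gamma_k}{1+p_k\hat\gamma_k}\le1-\frac\theta2 .
\end{equation}

\medskip\noindent\emph{Step 1: very large SINRs are rare under $\bm p$.} We show that
\begin{equation}\label{eq:U}
U:=\sum_k\E\log(1+e^{-2\ell}p_k\hat\gamma_k)\le C\theta^7K .
\end{equation}
For $\bm n\in\{0,1,2,\dots\}^K$, let $|\bm n|=\sum_kn_k$, $\bm p^{\bm n}=(p_ke^{-\ell n_k})_k$ and
\[
T(\bm n)=\bar\Psi(\I,\bm p^{\bm n})-\Psi(\I,\bm p^{\bm n}).
\]
For fixed $\bm n$, reveal $\bm g_1,\dots,\bm g_K$ in order. By (P1), $\Psi(\I,\bm p^{\bm n})$ is the sum of a term free of $\bm g_k$ and a term $Z_k=\log(1+\bm g_k^\HH\bm Q\bm g_k)$, with $\bm Q$ independent of $\bm g_k$. The $k$-th martingale increment of $T(\bm n)$ is thus $\E[\E_{\bm g_k}Z_k-Z_k\mid\bm g_1,\dots,\bm g_k]$. Jensen's inequality and Lemma~\ref{lem:quad}(b) give
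\begin{equation}\label{eq:mgf}
\E e^{\tau T(\bm n)}\le e^{C\tau^2K}\qquad(0\le\tau\le1/8).
\end{equation}

Now take the random vector $\bm n^*$ with $n_k^*=\lfloor\ell^{-1}\log^+(p_k\hat\gamma_k)\rfloor$. Lower the powers from $\bm p$ to $\bm p^{\bm n^*}$ one at a time. By (P2), the value of $\gamma_k$ never falls below $\hat\gamma_k$. If $n_k^*\ge1$, then $e^{-\ell n_k^*}p_k\hat\gamma_k\ge1$, so by (P1) the $k$-th step lowers $\Psi$ by at least $\ell n_k^*-\log2$. In total $\Psi$ falls by at least $(\ell-1)|\bm n^*|$. By (P3) and \eqref{eq:kkt}, $\bar\Psi$ falls by at most $(1-\theta/2)\ell|\bm n^*|$. Hence
\begin{equation}\label{eq:dev}
T(\bm n^*)-T(\bm 0)\ge\theta\ell|\bm n^*|/4 .
\end{equation}

Put $\tau=\theta^8$ and $\alpha=\tau\theta\ell/8=\theta^{-7}/8$. Summing \eqref{eq:mgf} over $\bm n$ with weights $e^{-\alpha|\bm n|}$ gives
\[
\E e^{\tau T(\bm n^*)-\alpha|\bm n^*|}\le e^{C\tau^2K}(1-e^{-\alpha})^{-K}\le e^{C\theta^{16}K}.
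\]
By Jensen's inequality, \eqref{eq:dev} and $\E T(\bm 0)=0$, we obtain $\alpha\E|\bm n^*|\le C\theta^{16}K$. That is, $\ell\,\E|\bm n^*|\le C\theta^7K$. Finally $\log(1+e^{-2\ell}p_k\hat\gamma_k)\le\ell n_k^*+e^{-\ell}$, which proves \eqref{eq:U}.

\medskip\noindent\emph{Step 2: the effect of artificial interference on $\bar\Psi$.} Suppose that $c_k(\bm v)\le b$ for all $k$, where $b\ge1$. We show that
\begin{equation}\label{eq:ghost}
\bar\Psi(\I+\bm\Phi(\bm v),\bm p)-\bar\Psi(\I,\bm p)\le Cb\sum_k\E\log(1+v_k\hat\gamma_k).
\end{equation}
For $u\in(0,1]$, the derivative of $\Psi(\I+u\bm\Phi(\bm v),\bm p)$ is $\sum_kv_k\tr(\bm\Sigma_k\bm Q)$, where $\bm Q=(\I+u\bm\Phi(\bm v)+\sum_jp_j\bm g_j\bm g_j^\HH)^{-1}$. We have both $\bm Q\preceq\bm Q_k$ and $\bm Q\preceq u^{-1}(\I+\bm\Phi(\bm v))^{-1}$. With $x_k=v_k\tr(\bm\Sigma_k\bm Q_k)$, the $k$-th term is therefore at most
\[
\min\{x_k,b/u\}\le\frac{2bx_k}{1+ux_k}.
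\]
Integrating over $u$ gives $2b\log(1+x_k)$. Lemma~\ref{lem:quad}(c), applied conditionally on $\bm Q_k$, yields \eqref{eq:ghost}.

To use this with multiples of $\bm p$, we need
\begin{equation}\label{eq:load}
c_k(\bm p)\le C\theta^{-4}.
\end{equation}
Let $\bm F=(\I+\bm\Phi(\bm p))^{-1}$. The Cauchy--Schwarz inequality gives
\[
\big(\tr(\bm\Sigma_k\bm F)\big)^2\le\tr(\bm\Sigma_k\bm Q_k)\,\tr(\bm\Sigma_k\bm F\bm Q_k^{-1}\bm F).
\]
Since $\E\bm Q_k^{-1}\preceq\bm F^{-1}$, it follows that $\E\big[(p_k\tr(\bm\Sigma_k\bm Q_k))^{-1}\big]\le1/c_k(\bm p)$. By \eqref{eq:kkt}, Lemma~\ref{lem:quad}(d) and Jensen's inequality,
\[
\theta/2\le\E(1+p_k\hat\gamma_k)^{-1}\le Cc_k(\bm p)^{-1/4},
\]
which is \eqref{eq:load}.

\medskip\noindent\emph{Step 3: comparison of $\bm d$ with $\bm p$.} Let $\cJ\subseteq[K]$, $u\in(0,1]$ and $\bm X=\I+u\sum_{k\notin\cJ}d_k\bm\Sigma_k$. We show that
\begin{equation}\label{eq:comp}
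\frac\theta2\sum_{k\in\cJ}\log^+\frac{ud_k}{p_k}\le C|\cJ|+\bar\Psi(\bm X,\bm p)-\bar\Psi(\I,\bm p).
\end{equation}
Denote the sum on the left by $H$, and let $\bm v$ equal $u\bm d$ on $\cJ$ and zero elsewhere. The vector $\bm p\vee\bm v$ is feasible in \eqref{eq:p}, and $\bm p\vee\bm v-\bm p=\bm v-\bm p\wedge\bm v$. By the optimality of $\bm p$, the inequality $\bm X\succeq\I$, and (P2),
\begin{align*}
(1-\theta/2)H&\le\bar\Psi(\bm X,\bm p\vee\bm v)-\bar\Psi(\I,\bm p)\\
&\le\big[\bar\Psi(\bm X,\bm v)-\bar\Psi(\bm X,\bm p\wedge\bm v)\big]+\big[\bar\Psi(\bm X,\bm p)-\bar\Psi(\I,\bm p)\big].
\end{align*}
Jensen's inequality gives $\bar\Psi(\bm X,\bm v)\le\log\det(\I+u\bm\Phi)$. Apply Lemma~\ref{lem:det} with $z_k=\min\{1,p_k/v_k\}$. Since $c_k(u\bm d)\le1-\theta$, it gives
\[
\bar\Psi(\bm X,\bm p\wedge\bm v)\ge\log\det(\I+u\bm\Phi)-(1-\theta)H-C|\cJ| .
\]
The first bracket is thus at most $(1-\theta)H+C|\cJ|$, and \eqref{eq:comp} follows.

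We use \eqref{eq:comp} twice. With $\cJ=[K]$ and $u=1$ we have $\bm X=\I$, so $\sum_k\log^+(d_k/p_k)\le CK/\theta$. Hence the set $\cJ_0=\{k:d_k>e^\ell p_k\}$ has at most $C\theta^{15}K$ elements.

With $\cJ=\cJ_0$ and $u=e^{-3\ell}$ we have $\bm X\preceq\I+\bm\Phi(e^{-2\ell}\bm p)$. By \eqref{eq:U}, \eqref{eq:ghost} and \eqref{eq:load}, the right side of \eqref{eq:comp} is at most $C\theta^3K$. Therefore
\[
\sum_{k=1}^K\log^+\frac{e^{-3\ell}d_k}{p_k}\le C\theta^2K,
\]
since the terms outside $\cJ_0$ vanish. Apply \eqref{eq:ghost} once more, with $\bm v=e^{-5\ell}\bm d$ and $b=1$. Using $\log(1+xy)\le\log^+x+\log(1+y)$, we obtain
\begin{equation}\label{eq:Delta}
\bar\Psi(\I+e^{-5\ell}\bm\Phi,\bm p)-\bar\Psi(\I,\bm p)\le C(\theta^2K+U)\le C\theta^2K .
\end{equation}

\medskip\noindent\emph{Step 4: from determinants to rates.} For $u\in[0,1]$, let $\bm a$ have independent entries, independent of the channel, with $a_k=1$ with probability $u$ and $a_k=e^{-2\ell}p_k$ otherwise. Define
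\[
\Delta(u)=\E\big[\Psi(\I+\delta\bm\Phi,\bm a)-\Psi(\I,\bm a)\big].
\]
Recall that $\delta=e^{-7\ell}$. By (P2), rescaling by $e^{2\ell}$, and \eqref{eq:Delta},
\[
0\le\Delta(u)\le\Delta(0)=\bar\Psi(e^{2\ell}\I+e^{-5\ell}\bm\Phi,\bm p)-\bar\Psi(e^{2\ell}\I,\bm p)\le C\theta^2K .
\]
By the mean value theorem, some $u\in[1-\theta,1]$ has $-\Delta'(u)\le C\theta K$. Fix this $u$, and let
\[
\psi_k(x)=\log(1+x)-\log(1+e^{-2\ell}p_kx),
\]
an increasing function. Differentiating the product distribution of $\bm a$ and using (P1) gives
\[
-\Delta'(u)=\sum_k\E\big[\psi_k(\gamma_k(\I,\bm a))-\psi_k(\gamma_k(\I+\delta\bm\Phi,\bm a))\big].
\]
Since $u\ge1-\theta$, we can couple $\cA$ and $\bm a$ so that $\bm 1_{\cA}\le\bm a\le\bm 1$. Also $\gamma_k(\I,\bm 1)\le\hat\gamma_k$. By (P2),
\begin{align*}
\sum_k\E\log\big(1+\gamma_k(\I+\delta\bm\Phi,\bm 1_{\cA})\big)
&\ge\sum_k\E\psi_k\big(\gamma_k(\I+\delta\bm\Phi,\bm a)\big)\\
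&\ge\sum_k\E\psi_k\big(\gamma_k(\I,\bm 1)\big)-C\theta K\\
&\ge\Rz-U-C\theta K .
\end{align*}
The theorem now follows from \eqref{eq:U}.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{peel} C. B. Peel, B. M. Hochwald, and A. L. Swindlehurst, ``A vector-perturbation technique for near-capacity multiantenna multiuser communication, Part I,'' \emph{IEEE Trans. Commun.}, vol. 53, no. 1, 2005.
\bibitem{bjornson} E. Bj\"ornson, M. Bengtsson, and B. Ottersten, ``Optimal multiuser transmit beamforming: A difficult problem with a simple solution structure,'' \emph{IEEE Signal Process. Mag.}, vol. 31, no. 4, 2014.
\bibitem{muller} A. M\"uller, A. Kammoun, E. Bj\"ornson, and M. Debbah, ``Linear precoding based on polynomial expansion: Reducing complexity in massive MIMO,'' arXiv:1310.1806.
\bibitem{benzin} A. Benzin, G. Caire, Y. Shadmi, and A. Tulino, ``Truncated polynomial expansion downlink precoders and uplink detectors for massive MIMO,'' arXiv:1711.04141.
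\bibitem{boroujerdi} M. N. Boroujerdi, S. Haghighatshoar, and G. Caire, ``Low-complexity statistically robust precoder/detector computation for massive MIMO systems,'' arXiv:1711.11405.
\bibitem{neumann} D. Neumann, T. Wiese, M. Joham, and W. Utschick, ``A bilinear equalizer for massive MIMO systems,'' \emph{IEEE Trans. Signal Process.}, vol. 66, no. 14, 2018.
\bibitem{liu} J. Liu, Y. Ma, and R. Tafazolli, ``Fast iterative ELAA-MIMO detection exploiting static channel components,'' arXiv:2408.12255.
\bibitem{chowdhury} A. Chowdhury, J. Yang, and P. Drineas, ``An iterative, sketching-based framework for ridge regression,'' in \emph{Proc. ICML}, 2018.
\bibitem{choi} H. Choi, T. Jiang, Y. Shi, X. Liu, and K. B. Letaief, ``Large-scale beamforming for massive MIMO via randomized sketching,'' arXiv:1903.05904.
\bibitem{dmy} M. Derezi\'nski, C. Musco, and J. Yang, ``Faster linear systems and matrix norm approximation via multi-level sketched preconditioning,'' arXiv:2405.05865.
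\bibitem{ds} M. Derezi\'nski and A. Sidford, ``Approaching optimality for solving dense linear systems with low-rank structure,'' arXiv:2507.11724.
\bibitem{wagner} S. Wagner, R. Couillet, M. Debbah, and D. T. M. Slock, ``Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 7, 2012.
\bibitem{cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, ``Uniform sampling for matrix approximation,'' in \emph{Proc. ITCS}, 2015.
\bibitem{gurvits} L. Gurvits, ``Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all,'' \emph{Electron. J. Combin.}, vol. 15, R66, 2008.
\bibitem{anari} N. Anari and S. Oveis Gharan, ``A generalization of permanent inequalities and applications in counting and optimization,'' in \emph{Proc. STOC}, 2017.
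\bibitem{mss} A. W. Marcus, D. A. Spielman, and N. Srivastava, ``Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem,'' \emph{Ann. of Math.}, vol. 182, 2015.
\bibitem{bt} J. Bourgain and L. Tzafriri, ``Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis,'' \emph{Israel J. Math.}, vol. 57, 1987.
\bibitem{ss} D. A. Spielman and N. Srivastava, ``Graph sparsification by effective resistances,'' \emph{SIAM J. Comput.}, vol. 40, no. 6, 2011.
\bibitem{shi} S. Shi, M. Schubert, and H. Boche, ``Downlink MMSE transceiver optimization for multiuser MIMO systems: Duality and sum-MSE minimization,'' \emph{IEEE Trans. Signal Process.}, vol. 55, no. 11, 2007.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{cw} A. Carbery and J. Wright, ``Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$,'' \emph{Math. Res. Lett.}, vol. 8, 2001.
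\bibitem{borell} C. Borell, ``Convex measures on locally convex spaces,'' \emph{Ark. Mat.}, vol. 12, 1974.
\end{thebibliography}

\end{document}
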